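# Sharp Guarantees for Gain-Based Scheduling of Learning Tasks over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that trains a model over a network can save communication by sending a stochastic gradient only when it lowers the loss by at least a threshold $\lambda$. For linear regression with stepsize $\epsilon$, Gatsis bounded the limiting expected excess loss of this rule by a quantity of order $\epsilon+\lambda/\epsilon$. We show that for nondegenerate gradient noise the same rule reaches order $(\epsilon+\lambda/\epsilon)^2$ at the same geometric rate, and we find the best possible constant for the almost sure limit. If the responses have a positive density, the noise term disappears at every constant stepsize. For Gaussian data in dimension $n$ with batches of size $N\ne n$, the expected excess loss after $k$ iterations has exact order $\lambda+k^{-2/\min\{n,N\}}$. The expected number of transmissions then has exact order $\log(1/\lambda)$, where the earlier bound was of order $1/\lambda$. We also give a guarantee for greedy scheduling of multiple tasks.

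## I. Introduction

In federated learning, agents send model updates to a server over links of limited capacity [1]. One way to reduce the load is to skip updates. Lazy aggregation reuses old gradients [2], [3], censoring combines skipped transmissions with growing batches [4], and event-triggered exchanges are also used in decentralized learning [5].

Gatsis [6] proposed to judge an update by its *performance gain*, the change in loss that it would produce. His main theorem shows that the expected excess loss in linear regression converges geometrically to at most
$$\frac{\lambda+\epsilon^2\,\mathrm{Tr}(\Sigma G)}{1-\rho}.\tag{1}$$
Here $2\Sigma$ is the Hessian, $G$ is the gradient covariance, assumed constant, and $\rho$ is the contraction factor of gradient descent. An extension to two agents refines the transient and has the same limit [7]. A version with varying thresholds retains the noise term [8]. That term is the error floor of ordinary stochastic gradient descent, so these bounds give the scheduler no credit for rejecting bad updates.

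This paper asks what accuracy the rule of [6] actually reaches. The rule keeps the noise realizations that point towards the solution. This produces a decrease proportional to the distance from the solution, whereas the mean gradient produces a decrease proportional to its square. We use this to replace (1) by a quantity of the order of its square, with a constant that cannot be improved. The covariance may depend on the iterate, a case deferred in [6, Remark 1]. For continuous data we remove the noise term altogether. For the Gaussian model simulated in [6] we determine the exact order of both the error and the communication.

Our methodology draws on random search [9]–[13], in particular on the descent inequality of Bergou, Gorbunov and Richtárik [10]. Section III-E describes the connection. Like the theorems of [6]–[8], our main results concern a scheduler that can evaluate the gain. Estimated gains are treated in Section III-C.

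Section II states the problem, Section III contains the guarantees and their proofs, and Section IV gives examples that establish sharpness.

## II. Problem Setup

### A. Model for each learning task

A task consists of minimizing
$$J(w)=\tfrac12\,\mathbb E(y-x^Tw)^2,$$
where $(x,y)\in\mathbb R^n\times\mathbb R$ has finite second moments and $H=\mathbb Exx^T$ is positive definite. Let $w^*$ be the minimizer and $\Sigma=H/2$. The initial point $w_0$ is deterministic. At iteration $k$ the node holds a stochastic gradient $g_k$. The main case is the batch gradient
$$g_k=\frac1N\sum_{i=1}^N x_i(x_i^Tw_k-y_i)\tag{2}$$
computed from $N$ fresh independent samples. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before $g_k$ is drawn, and $|\cdot|$ for the Euclidean norm.

Define the rescaled error, the excess loss and the rescaled noise by
$$z_k=\Sigma^{1/2}(w_k-w^*),\qquad V_k=J(w_k)-J(w^*)=|z_k|^2,\qquad \zeta_k=\Sigma^{1/2}(g_k-\nabla J(w_k)).$$
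With $A=I-\epsilon H$, the proposed weights $w_k-\epsilon g_k$ correspond to
$$z_k'=Az_k-\epsilon\zeta_k,\qquad V_k'=|z_k'|^2.$$

**Assumption 1.** There are $\kappa\in(0,1)$, $\sigma>0$ and $\beta\ge0$ such that $\|A\|\le\kappa$ and
$$\mathbb E_k\zeta_k=0,\qquad \mathbb E_k|\zeta_k|^2\le\sigma^2+\beta V_k,\qquad \rho:=\kappa^2+2\epsilon^2\beta<1 .$$

The setting of [6] is the case $\beta=0$, $\sigma^2=\mathrm{Tr}(\Sigma G)$, $\kappa=\|A\|$, and $\rho$ is then the same as in (1). The second assumption says that near the solution the noise is not constant in any direction.

**Assumption 2.** There is $\nu\in(0,\sigma]$ such that, whenever $\sqrt{V_k}\le4\epsilon\nu/(1-\rho)$,
$$\mathbb E_k|u^T\zeta_k-b|\ge\nu\qquad\text{for all unit vectors }u\text{ and all }b\in\mathbb R.$$

**Proposition 1.** *In each of the following cases, both assumptions hold for all sufficiently small $\epsilon$, with $\kappa=\|A\|$ and with $\sigma,\beta,\nu$ independent of $\epsilon$.*

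*(i) The errors $g_k-\nabla J(w_k)$ are i.i.d. and centered, with covariance $G\succ0$.*

*(ii) The gradient is (2), the data have finite fourth moments, and the covariance $G$ of (2) at $w^*$ is positive definite.*

*Proof.* Write $\zeta_k=\zeta_*+Mz_k$, where $\zeta_*$ is the noise at $w^*$. In case (i), $M=0$. In case (ii), $M=\Sigma^{1/2}(\hat H-H)\Sigma^{-1/2}$ with $\hat H=\frac1N\sum_ix_ix_i^T$. Let $\beta_0=\mathbb E\|M\|^2$. We may take $\sigma^2=2\,\mathrm{Tr}(\Sigma G)$ and $\beta=2\beta_0$, and the factor $2$ is unnecessary in case (i).

The infimum $\nu_*$ of $\mathbb E|u^T\zeta_*-b|$ over unit $u$ and real $b$ is attained, because this function is continuous and tends to infinity with $|b|$. It is positive since $G\succ0$, and it is at most $\sigma$. Moreover,
$$\mathbb E_k|u^T\zeta_k-b|\ge\nu_*-\sqrt{\beta_0V_k}.$$
Let $h$ be the smallest eigenvalue of $H$. For small $\epsilon$ we have $\kappa=1-\epsilon h$ and $1-\rho\ge\epsilon h$, so Assumption 2 concerns only $\sqrt{V_k}\le4\nu/h$. It holds with $\nu=\nu_*/(1+4\sqrt{\beta_0}/h)$. ∎

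### B. Scheduling problem for a single task

The server updates $w_{k+1}=w_k-\alpha_k\epsilon g_k$, where $\alpha_k\in\{0,1\}$ records a transmission. The rule of [6], with threshold $\lambda\ge0$, is
$$\alpha_k=1\quad\Longleftrightarrow\quad J(w_k-\epsilon g_k)-J(w_k)\le-\lambda.\tag{3}$$
Checking the two values of $\alpha_k$ gives
$$V_{k+1}\le\min\{V_k,\;V_k'+\lambda\}.\tag{4}$$
In particular, $V_k$ decreases to a limit $V_\infty$.

### C. Scheduling problem for multiple tasks

When $m\ge2$ tasks share a link, exactly one is updated per iteration. The greedy rule of [6] selects a task $j$ with the largest decrease $D_k^j=V_k^j-(V_k^j)'$, even if all decreases are negative. Its analysis was left open there.

## III. Guarantees for Gain-Based Scheduling

### A. Scheduling a single task

Define
$$F=\frac{\lambda+\epsilon^2\sigma^2}{1-\rho},\qquad r=\frac{\lambda+2\epsilon^2\sigma^2}{2\kappa\epsilon\nu}.$$
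In this notation, Theorem 1 of [6] reads $\mathbb EV_k\le\rho^kV_0+(1-\rho^k)F$. Our main result replaces $F$ by $r^2$.

**Theorem 1 (Convergence).** *Consider rule (3) under Assumptions 1 and 2. Almost surely,*
$$V_\infty\le\min\{F,r^2\}.\tag{5}$$
*For every $k$,*
$$\mathbb E(V_k-r^2)_+\le\Big(\frac{1+\rho}2\Big)^k(V_0-r^2)_+\tag{6}$$
*and*
$$\sqrt{\mathbb EV_k}\le\rho^{k/2}\sqrt{V_0}+\min\{\sqrt F,\,5r\}.\tag{7}$$
*The bound $V_\infty\le F$ needs only Assumption 1.*

*Proof.* Put
$$q=1-\rho,\qquad\gamma=\kappa\epsilon\nu,\qquad\Lambda=\lambda+\epsilon^2\sigma^2,\qquad t=\sqrt{V_k}.$$
Then $\Lambda\le2\gamma r$. Since $\nu\le\sigma$, we also have $\kappa r\ge(\Lambda+\epsilon^2\sigma^2)/(2\epsilon\sigma)\ge\sqrt\Lambda$. As in [6], Assumption 1 gives
$$\mathbb E_kV_k'+\lambda\le\rho V_k+\Lambda.\tag{8}$$

*Step 1: a one-step inequality.* We claim that
$$\mathbb E_k\min\{V_k,V_k'+\lambda\}\le\frac{1+\rho}2\,t^2-\gamma(t-r)\qquad\text{when }t\ge r.\tag{9}$$
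If $t>4\epsilon\nu/q$, then $qt^2/2-\Lambda\ge2\gamma(t-r)$, and (9) follows from (8).

Otherwise Assumption 2 applies. Write $Az_k=\ell u$ with $|u|=1$ and $0\le\ell\le\kappa t$. Let $X=u^T\zeta_k$, and let $b$ be a conditional median of $X$. Set $\chi=\operatorname{sign}(X-b)$ on $\{X\ne b\}$, and choose its value in $[-1,1]$ on $\{X=b\}$ so that $\mathbb E_k\chi=0$. Then $\mathbb E_k[\chi X]=\mathbb E_k|X-b|\ge\nu$. Multiplying $\chi$ by a factor in $(0,1]$, we arrange that $\mathbb E_k[\chi X]=\nu$.

The weights $1\pm\chi$ are probability densities under which $X$ has mean $\pm\nu$. Jensen's inequality gives $\mathbb E_k[(1-\chi)|\zeta_k|^2]\ge\nu^2$, and hence
$$\mathbb E_k[(1+\chi)|\zeta_k|^2]\le2\sigma^2+2\beta t^2-\nu^2.$$
Bound the minimum in (9) by $\frac{1-\chi}2V_k+\frac{1+\chi}2(V_k'+\lambda)$, and substitute $V_k'=\ell^2-2\ell\epsilon X+\epsilon^2|\zeta_k|^2$. This yields
$$2\,\mathbb E_k\min\{V_k,V_k'+\lambda\}\le(1+2\epsilon^2\beta)t^2+2\gamma r+\big[\ell^2-2\ell\epsilon\nu-\epsilon^2\nu^2\big].$$
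The bracket is convex in $\ell$. At both $\ell=0$ and $\ell=\kappa t$ it is at most $\kappa^2t^2-2\gamma t$. This proves (9).

*Step 2: proof of (5) and (6).* Let $\Phi\ge0$ satisfy $\Phi(0)=0$, with $\Phi(v)/v$ nondecreasing. Since $V_{k+1}\le V_k$,
$$\Phi(V_{k+1})\le\Phi(V_k)\,V_{k+1}/V_k\qquad\text{when }V_k>0.\tag{10}$$
Take $\Phi(v)=(v-r^2)_+$. If $t\ge r$, then (4), (9) and (10) give $\mathbb E_k\Phi(V_{k+1})\le\frac{1+\rho}2\Phi(V_k)$. If $t<r$, both sides vanish. Iterating proves (6), and letting $k\to\infty$ gives $V_\infty\le r^2$ almost surely.

For any $L>F$, the same argument with (8) shows that $(V_k-L)_+$ contracts in expectation by the factor $\rho+\Lambda/L<1$. Thus $V_\infty\le F$ almost surely.

*Step 3: proof of (7).* Iterating (4) and (8) gives $\mathbb EV_k\le\rho^kV_0+(1-\rho^k)F$, which settles the case $\sqrt F\le5r$. So put $R=5r$ and suppose that $R^2<F$, that is, $qR^2<\Lambda$. For $\Psi(z)=(|z|-R)_+^2$ we show that
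$$\mathbb E_k\Psi(z_{k+1})\le\rho\,\Psi(z_k).\tag{11}$$
Then (7) follows from $|z|\le R+\sqrt{\Psi(z)}$ and Minkowski's inequality.

If $t\le R$, both sides of (11) vanish. If $t>R$ and $qt\le8\gamma/5$, then $\gamma(t-r)\ge4\gamma t/5\ge qt^2/2$. So (9) gives $\mathbb E_kV_{k+1}\le\rho V_k$, and (10) gives (11).

In the remaining case $qt>8\gamma/5$. Hence $qRt>8\gamma r\ge4\Lambda$, and therefore $t>4R$. The function $\Psi$ is the squared distance to a ball, so its gradient is $2$-Lipschitz. As a function of $|z|^2$ it is nondecreasing and $1$-Lipschitz. By (4) and Assumption 1,
$$\mathbb E_k\Psi(z_{k+1})\le\lambda+\mathbb E_k\Psi(z_k')\le(\kappa t-R)_+^2+\Lambda+\epsilon^2\beta t^2.$$
Since $t^2\le2(t-R)^2$, it suffices to prove
$$a_1^2-(a_1-a_2)_+^2\ge\Lambda,\qquad\text{where }a_1=\kappa(t-R),\quad a_2=(1-\kappa)R.$$
The left side is at least $\min\{a_1^2,a_1a_2\}$, and $a_1\ge\kappa r\ge\sqrt\Lambda$.

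To bound $a_1a_2$, note that $q\le1-\kappa^2$ and $q<\Lambda/R^2\le\kappa^2$. Using the first bound when $\kappa\ge1/2$ and the second otherwise, we get $q\le3\kappa(1-\kappa)$. Therefore
$$a_1a_2\ge\tfrac34\kappa(1-\kappa)Rt\ge\tfrac14qRt>\Lambda.\qquad∎$$

In the setting of Proposition 1, $1-\rho$ is of order $\epsilon$. Hence $F$ is of order $\epsilon+\lambda/\epsilon$, while $r^2$ is of order $(\epsilon+\lambda/\epsilon)^2$. The new bound is the smaller one once $\epsilon+\lambda/\epsilon$ is small, and (7) shows that the rate $\rho$ is preserved. Example 1 shows that $r^2$ in (5) cannot be multiplied by any constant below one.

**Remark 1 (Several agents).** In [7], each agent applies (3) to its own gradient and the server averages the gradients it receives. Theorem 1 holds unchanged for any number of such agents, if they satisfy the assumptions with common constants. The proof uses one-step bounds for $|z|^2$, $(|z|^2-L)_+$ and $\Psi$, which are convex and nondecreasing in $|z|$. For each of these functions, the value at the new iterate is at most the average of the values that the transmitting agents would produce alone. Including the silent agents, who would leave the value unchanged, can only increase that average.

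The one-step inequality also improves the bound $V_0/\lambda$ of [6, Theorem 2] on the number of transmissions.

**Theorem 2 (Communication guarantee).** *In the setting of Theorem 1, with $\lambda>0$,*
$$\mathbb E\sum_{k=0}^\infty\alpha_k\le\frac{4\sqrt{V_0}}{\kappa\epsilon\nu}+\frac{4r^2}\lambda.$$

*Proof.* Let $\tau$ be the first time that $\sqrt{V_k}\le2r$. On $\{k<\tau\}$, (9) gives
$$\mathbb E_k\big[\sqrt{V_k}-\sqrt{V_{k+1}}\big]\ge\frac{\mathbb E_k[V_k-V_{k+1}]}{2\sqrt{V_k}}\ge\frac\gamma4.$$
Summing over $k$ yields $\mathbb E\tau\le4\sqrt{V_0}/\gamma$. Each transmission lowers the loss by at least $\lambda$, so at most $4r^2/\lambda$ of them occur from time $\tau$ on. ∎

With $\lambda=2\epsilon^2\sigma^2$, the final error is at most $\delta=r^2$, and the expected number of transmissions is at most
$$\frac{8\sigma^2}{\kappa^2\nu^2}\Big(1+\sqrt{V_0/\delta}\Big).$$
Certifying accuracy $\delta$ through (1) requires $\epsilon=O(\delta)$ and $\lambda=O(\delta^2)$. The resulting bound is of order $\delta^{-2}$ transmissions, or $\delta^{-1}\log(1/\delta)$ if the run is stopped after the transient.

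### B. Scheduling a single task with continuous data

With discrete data the rule can stall at excess loss of order $r^2$ (Example 2). Continuous responses supply useful steps of arbitrarily small size, and this removes the noise term.

In this subsection $\epsilon>0$ is arbitrary and Assumptions 1 and 2 are not used. The positive constants $c$ and $C$, and those implied by $\asymp$, may depend on the data distribution, $N$, $\epsilon$ and $w_0$. They do not depend on $k$ or $\lambda$. Put
$$d=\min\{n,N\},\qquad \delta_k=\begin{cases}k^{-2/d},&N\ne n,\\ \big(k\log(k+1)\big)^{-2/n},&N=n.\end{cases}$$

**Theorem 3 (Convergence without a noise floor).** *Consider rule (3) with the batch gradient (2), any $\epsilon>0$, and $w_0\ne w^*$.*

*(i) Suppose $y$ has a conditional density given $x$ that is bounded away from zero on every bounded set of pairs $(x,y)$. Then, for all $\lambda\ge0$ and $k\ge1$,*
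$$\mathbb EV_k\le C_0\lambda+Ck^{-2/d},$$
*where $C_0$ depends only on the distribution of $x$.*

*(ii) Suppose $x\sim\mathcal N(0,H)$ and $y=x^Tw^*+\eta$, with $\eta\sim\mathcal N(0,\sigma_\eta^2)$ independent of $x$ and $\sigma_\eta>0$. Then $V_\infty\le\lambda$ almost surely. Uniformly over $k\ge1$ and $0\le\lambda\le V_0/4$,*
$$\mathbb EV_k\asymp\lambda+\delta_k,\tag{12}$$
*and, if $\lambda>0$,*
$$\mathbb E\sum_{k=0}^\infty\alpha_k\asymp\log(V_0/\lambda).\tag{13}$$

*Proof.* Write $t=|z_k|\le\sqrt{V_0}$, and let $e\in\mathbb R^N$ be the vector of residuals $x_i^Tw_k-y_i$.

*Step 1: proof of (i).* Let $v=\Sigma^{1/2}x$. Since $H\succ0$, there are $a,K>0$ with $\mathbb E[vv^T\mathbf 1_{|v|\le K}]\succeq2a^2I$. For each unit vector $u$ this implies
$$\mathbb P(|u^Tv|\ge a,\ |v|\le K)\ge p:=a^2/K^2.$$
Suppose $t>0$ and take $u=z_k/t$. With probability at least $p^N$, all the vectors $v_i=\Sigma^{1/2}x_i$ of the batch satisfy both conditions. Fix such features. Then $z_k'=z_k-\epsilon Be$, where $B=[v_1,\dots,v_N]/N$ has norm at most $K$. The vector
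$$e^0=\Big(\frac{Nz_k^Tv_1}{\epsilon|v_1|^2},0,\dots,0\Big)$$
satisfies $|e^0|\le Nt/(\epsilon a)$ and $|z_k-\epsilon Be^0|\le\sqrt{1-p}\,t\le(1-p/2)t$.

Choose a $d$-dimensional subspace $W\subseteq\mathbb R^N$ containing the row space of $B$. Consider those $e$ for which the component of $e-e^0$ in $W$ has norm at most $pt/(4\epsilon K)$ and the component in $W^\perp$ has norm at most $1$. They all give $|z_k'|\le(1-p/4)t$, and they form a set of volume at least $ct^d$. The corresponding pairs $(x_i,y_i)$ lie in a fixed bounded set, so the conditional density of $e$ is bounded below there. Thus
$$\mathbb P_k\big(V_k'\le(1-p/4)V_k\big)\ge ct^d.$$

Such a proposal is transmitted whenever $V_k\ge C_0\lambda$, where $C_0=4/p\geq 4$. Let $U_k=(V_k-C_0\lambda)_+$ and $\bar U_k=\mathbb EU_k$. By (10),
$$\mathbb E_kU_{k+1}\le U_k-cU_k^{1+d/2}.$$
Jensen's inequality gives $\bar U_{k+1}\le\bar U_k(1-c\bar U_k^{d/2})$. As long as these numbers are positive, it follows that $\bar U_{k+1}^{-d/2}\ge\bar U_k^{-d/2}+cd/2$. Hence $\bar U_k\le Ck^{-2/d}$, which proves (i).

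*Step 2: the proposal density for Gaussian data.* The residuals are independent $\mathcal N(0,S)$ variables with $S=\sigma_\eta^2+2V_k$, so $Q=|e|^2/S$ has the $\chi^2_N$ distribution. Put $f=\nabla J(w_k)$. Given $e_i$, the vector $x_i$ is Gaussian with mean $fe_i/S$ and covariance $H-ff^T/S$. Therefore, given $Q$,
$$g_k\sim\mathcal N\Big(\frac QNf,\ \frac Q{N^2}(SH-ff^T)\Big).$$
By Cauchy–Schwarz, $ff^T\preceq2V_kH$, so $\sigma_\eta^2H\preceq SH-ff^T\preceq SH$.

It follows that, given $Q$, the step $\xi=z_k-z_k'$ is $\mathcal N(Qb,Q\Gamma)$. Here the vector $b$ and the matrices $\Gamma,\Gamma^{-1}$ are bounded uniformly over $t\le\sqrt{V_0}$. For $0<|\xi|\le2\sqrt{V_0}$, the density of $\xi$ is consequently comparable to
$$\int_0^\infty Q^{\frac{N-n}2-1}\exp\Big(-\frac{\xi^T\Gamma^{-1}\xi}{2Q}-\frac{(1+b^T\Gamma^{-1}b)Q}2\Big)\,dQ\ \asymp\ \psi(|\xi|),$$
where
$$\psi(s)=\begin{cases}s^{N-n},&N<n,\\ \log(3+1/s),&N=n,\\ 1,&N>n.\end{cases}$$
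To verify the last comparison for $|\xi|\le1/2$, split the integral at $|\xi|^2$ and $1$. The middle part is comparable to $\int_{|\xi|^2}^1Q^{(N-n)/2-1}dQ\asymp\psi(|\xi|)$. The other two parts are $O(|\xi|^{N-n})$ and $O(1)$, hence $O(\psi(|\xi|))$. For the remaining values of $\xi$, both sides are comparable to $1$.

The function $\psi$ is nonincreasing and satisfies $\psi(s)\asymp\psi(2s)$. The function $\varphi(s)=s^n\psi(s)$ is increasing and comparable to $\int_{|\xi|\le s}\psi(|\xi|)\,d\xi$. We deduce that, for $0<s\le t$,
$$\mathbb P_k(s/2\le|z_k'|\le s)\asymp\mathbb P_k(|z_k'|\le s)\asymp s^n\psi(t).\tag{14}$$
The lower bounds hold because $|\xi|\le2t$ on these events. If $s\le t/2$, the upper bounds hold because $|\xi|\ge t/2$. If $s>t/2$, they follow from $\mathbb P_k(|\xi|\le2t)\le C\varphi(2t)$.

*Step 3: upper bounds on the error.* Fix $s>0$. While $V_k\ge\lambda+s^2$, the event $|z_k'|\le s$ has probability bounded below by (14), and it causes a transmission. Thus $V_\infty\le\lambda+s^2$ almost surely. Letting $s\to0$ gives $V_\infty\le\lambda$.

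For $N\ne n$, the upper bound in (12) is part (i). Let $N=n$. When $V_k\ge C_0\lambda$, a proposal with $V_k'\le V_k/2$ is transmitted, and it has probability at least $c\varphi(t)$. Hence
$$\mathbb E_kU_{k+1}\le U_k-cU_k\varphi(\sqrt{U_k}).$$
Since $\varphi$ is increasing, $U_k\varphi(\sqrt{U_k})\ge(U_k-\bar U_k/2)\,\varphi\big(\sqrt{\bar U_k/2}\big)$. Step 1 shows that $\psi\big(\sqrt{\bar U_k/2}\big)\ge c\log(k+2)$. Taking expectations, we obtain
$$\bar U_{k+1}\le\bar U_k\big(1-c\log(k+2)\,\bar U_k^{n/2}\big).$$
So $\bar U_k^{-n/2}$ grows by at least $c\log(k+2)$ at step $k$, and $\bar U_k\le C\delta_k$.

*Step 4: lower bounds on the error.* Let $s<\sqrt{V_0}$. By (14) and the monotonicity of $\psi$, each iteration enters the ball of radius $s$ from outside with probability at most $C\varphi(s)$. Thus $\mathbb P(V_k\le s^2)\le Ck\varphi(s)$. For $s=\theta\sqrt{\delta_k}$ with $\theta\le1$, this is at most $C\theta\log(3+1/\theta)$, uniformly in $k$. A small fixed $\theta$ makes it at most $1/2$, and so $\mathbb EV_k\ge c\delta_k$.

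Now let $0<\lambda\le V_0/4$, and let $\tau\ge1$ be the first time that $V_k\le2\lambda$. It is finite by Step 3. On $\{\tau>k\}$, (14) gives
$$\mathbb P_k(\lambda/8\le V_k'\le\lambda/2)\ge c\,\mathbb P_k(V_k'\le2\lambda)\ge c\,\mathbb P_k(\tau=k+1).$$
A proposal of the kind on the left is transmitted, and no transmission is possible afterwards. Summing over $k$ gives $\mathbb P(V_\infty\ge\lambda/8)\ge c$. Since $V_k\ge V_\infty$, this completes (12).

*Step 5: communication.* On $\{\tau>k\}$, (14) gives
$$\mathbb P_k(\alpha_k=1)\asymp\varphi(t)\asymp\mathbb P_k(V_{k+1}\le V_k/2).$$
At most $\log_2(V_0/\lambda)$ iterations before $\tau$ can halve the excess loss, and at most two transmissions occur from time $\tau$ on. This proves the upper bound in (13).

For the lower bound, on $\{\tau>k\}$ we have
$$\mathbb E_k\log\frac{V_k}{V_{k+1}}\le\int_0^\infty\mathbb P_k\big(V_k'\le\exp(-s)V_k\big)\,ds\le C\varphi(t)\le C\,\mathbb P_k(\alpha_k=1).$$
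Summing over $k<\tau$ and taking expectations gives $\log(V_0/(2\lambda))\le C\,\mathbb E\sum_k\alpha_k$. ∎

With one sample per iteration and $\lambda=0$, the error is of order $k^{-2}$ in every dimension and at every constant stepsize. Smaller batches give a better exponent because they produce short steps more often. This does not conflict with statistical lower bounds of order $1/k$, since rule (3) also obtains information from $J$.

### C. Practical scheduling schemes

The gain can be computed exactly when the node samples from a stored pool and $J$ is the loss on that pool. Some inexactness is also harmless. The proof of Theorem 1 uses the rule only through (4). That inequality remains true if the node estimates $V_k-V_k'$ to within $\lambda/2$ and transmits when the estimate is at least $\lambda/2$.

The scheme in [6] instead estimates the gain from the batch that produced $g_k$. It transmits when
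$$\epsilon\,g_k^T\big(I-\tfrac\epsilon2\hat H\big)g_k\ge\lambda.\tag{15}$$
No guarantee for it is given in [6] or [7]. A standard perturbation argument recovers the order of (1) for bounded features.

**Proposition 2.** *Consider (2) and (15) under Assumption 1, and suppose $\epsilon|x|^2\le1$ almost surely. Then*
$$\mathbb EV_k\le\rho^{k/2}V_0+\frac{\epsilon^2\sigma^2}{\sqrt\rho\,(1-\sqrt\rho)}+\frac{\epsilon\|H\|\lambda}{(1-\sqrt\rho)^2}.$$

*Proof.* Since $\epsilon\hat H\preceq I$, a withheld gradient satisfies $\epsilon|g_k|^2<2\lambda$. So $|z_{k+1}-z_k'|^2\le\epsilon\|H\|\lambda$ at every iteration. By convexity of the squared norm,
$$V_{k+1}\le\frac{V_k'}{\sqrt\rho}+\frac{\epsilon\|H\|\lambda}{1-\sqrt\rho}.$$
Apply (8) and iterate. ∎

Example 2 shows that the squared bound of Theorem 1 fails for (15).

### D. Scheduling multiple tasks

The greedy rule must update some task at every iteration, so the losses need not decrease. Competition between two tasks is nevertheless enough to produce the effect of Theorem 1.

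**Theorem 4 (Multiple tasks).** *Suppose $m\ge2$ tasks satisfy Assumptions 1 and 2 with a common stepsize and common constants, and that their gradients are conditionally independent. Under the greedy rule, for every $T\ge1$,*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\max_j\sqrt{V_k^j}\le\frac{2\epsilon\sigma^2}{\kappa\nu}+\frac{\sum_jV_0^j}{\kappa\epsilon\nu T}.$$

*Proof.* Given the history, let $i$ be a task with the largest excess loss, and let $l\ne i$. Inequality (9) with $\lambda=0$ gives
$$\mathbb E_k(D_k^i)_+\ge\gamma\sqrt{V_k^i}-\epsilon^2\sigma^2.$$
This also holds when $\sqrt{V_k^i}<r$, because the right side is then negative. By (8), $\mathbb E_kD_k^l\ge-\epsilon^2\sigma^2$. Independence and Jensen's inequality now give
$$\mathbb E_k\max_jD_k^j\ge\mathbb E_k\max\{D_k^i,-\epsilon^2\sigma^2\}\ge\gamma\sqrt{V_k^i}-2\epsilon^2\sigma^2.$$
The left side is the expected decrease of $\sum_jV_k^j$. Sum over $k<T$ and divide by $\gamma T$. ∎

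In this averaged sense, the worst task stays within distance $O(\epsilon)$ of its solution, with a constant independent of $m$. Ordinary stochastic gradient descent fluctuates at distance of order $\sqrt\epsilon$.

### E. Other approaches in the literature: Random search

Keeping a random step only if it lowers the objective goes back at least to Matyas [9]. The closest precedent for (9) is [10, Lemma 3.5]. It obtains an expected decrease linear in the gradient norm by testing both signs of a direction drawn from a prescribed distribution, and the term linear in $t$ in (9) has the same origin. Rule (3) tests only one sign and has a threshold, and its directions are asymmetric and depend on the iterate. The median weights in the proof of Theorem 1 handle these features with the optimal constant, and the function $\Psi$ preserves the rate of gradient descent.

The exponent $2/n$ is the familiar one for blind random search on a quadratic. Logarithmic counts of improvements are known for pure and hesitant adaptive search [11], [12]. It is also known that step distributions concentrated at small scales can speed up blind search [13]. Theorem 3 shows that batch gradients generate such a distribution when $N\le n$, and it determines the resulting dependence on the batch size and the threshold.

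## IV. Sharpness Examples

**Example 1 (The constant in Theorem 1).** Let $n=2$, $H=I$ and $\kappa=1-\epsilon$. Let the $\zeta_k$ be i.i.d., equal to $(-1,0)$ with probability $1/2$ and to each of $(1,\pm K)$ with probability $1/4$. Then $\beta=0$ and $\sigma^2=1+K^2/2$. Since $-u_1$ is a median of $u^T\zeta_k$,
$$\min_b\mathbb E|u^T\zeta_k-b|=\max\{|u_1|,K|u_2|/2\}.$$
So we may take $\nu=(1+4/K^2)^{-1/2}$, and then $2\kappa\epsilon\nu r=\lambda+\epsilon^2(2+K^2)$.

Start at $z_0=(t,0)$ with $0<t<1$. The first noise value increases the loss. The other two decrease it by at most $2\epsilon t(1+t)-\epsilon^2(1+K^2)$. Hence nothing is ever transmitted if
$$2\epsilon t(1+t)<\lambda+\epsilon^2(1+K^2).$$
Fix $\theta\in(0,1)$ and then a sufficiently large $K$. For all sufficiently small $\epsilon$ and $\lambda/\epsilon$, this condition holds at $t=\theta r$, and $V_\infty=\theta^2r^2$. The constant in (5) is therefore optimal, whatever the ratio of $\lambda$ to $\epsilon^2$.

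Some nondegeneracy is also necessary. If instead $\zeta_k=(0,\pm1)$ with equal probabilities, the decrease at $(t,0)$ is $(1-\rho)t^2-\epsilon^2$. The rule then stalls whenever $t^2<F$, so $F$ cannot be improved under Assumption 1 alone.

**Example 2 (Discrete responses).** Let $x=1$, let $y=\pm1$ with equal probabilities, and take $N=1$ and $\epsilon<1$. At the point $w$, a step decreases the loss by at most $\epsilon|w|(1+|w|)-\epsilon^2/2$. Rule (3) therefore stalls whenever
$$|w|<\min\{1,\ \epsilon/4+\lambda/(2\epsilon)\}.$$
So the order $(\epsilon+\lambda/\epsilon)^2$ is attained by an actual regression problem, and Theorem 3 fails without a condition on the responses.

For the same data and $\lambda=0$, rule (15) transmits every gradient, and $\mathbb EV_k\to\epsilon/(4-2\epsilon)$. By Theorem 1, rule (3) has $V_\infty=O(\epsilon^2)$.

## V. Concluding Remarks

Gain-based scheduling is more accurate than its earlier analysis showed. For nondegenerate noise, its limiting error is at most of the order of the square of the earlier bound, and this is sharp. For Gaussian data, the limiting error is at most the threshold and the expected number of transmissions is logarithmic in it.

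These improvements depend on accurate evaluation of the gain, and they are lost when the gain is estimated from the same batch. The constants in Theorem 3 have not been optimized and may be large in high dimension. It remains to determine that dependence, and the amount of independent validation data needed to approach the exact rule.
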